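# On the condition number theorem for convex programs with Lipschitz gradients: a counterexample and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite-dimensional convex programs with inequality constraints whose data have Lipschitz gradients. The condition number is the Lipschitz modulus of the primal-dual solution under canonical perturbations. The distance between two programs is the Lipschitz norm of the difference of their Kojima functions. We show that the distance to the ill-conditioned convex programs need not tend to zero as the condition number tends to infinity, even with two variables, one constraint and uniformly bounded data. Hence no condition number theorem holds in this class, with any rate. If the constraints are affine, the distance is at most a dimension-free multiple of the condition number raised to the power −1/3, and this exponent is optimal. The counterexample rests on a rigidity phenomenon. The sum of two convex functions can be arbitrarily close to losing strong convexity, and yet keep it under all perturbations, up to a fixed size, that leave both terms convex.

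**Keywords** Convex programming · Condition number theorem · Distance to ill-conditioning · Convex integration

**Mathematics Subject Classification** 90C31 · 90C25 · 26B25

## 1 Introduction

Let $Q$ be the problem of minimizing $f(x)$ subject to
$$g_1(x)\le 0,\dots,g_q(x)\le 0,$$
where all functions are convex and have Lipschitz gradients. Suppose that the solution of $Q$ is very sensitive to perturbations. Must $Q$ be close to an ill-conditioned problem of the same kind?

For linear equations the Eckart–Young theorem says yes: the distance to singularity is the reciprocal of the condition number. Results of this type are called condition number theorems, and they underlie much of condition-based complexity theory [2,3,14]. Zolezzi proved such theorems for unconstrained optimization [16]. In [17] he addressed the above class of convex programs, measuring distances through Kojima functions [10].

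The upper bound in [17, Th. 3] has the form $C(Q)/\operatorname{cond}Q$. However, by inequality (22) of that paper, this quantity is never smaller than the Lipschitz constant of $\nabla f$. So it does not tell whether the distance becomes small when the condition number becomes large. An upper bound for other perturbations and another distance is given in [18].

We answer the question as follows.

* In general the answer is no. There are programs in the plane, with one constraint and uniformly bounded data, whose condition numbers are arbitrarily large and whose distance to ill-conditioning exceeds an absolute constant (Theorem 1).
* For affine constraints the answer is yes, with the rate $(\operatorname{cond}Q)^{-1/3}$, and this rate is optimal (Theorems 3 and 4).
* For twice continuously differentiable data the answer is again yes (Theorem 5).

The pseudo-distance of [17] does not distinguish a program from its canonical perturbations. We therefore complete it to a norm; Example 1 shows that some such change is necessary.

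The difficulty is that the perturbed problem must remain a convex program. The radius theorems of [5,6] give the exact reciprocal law when arbitrary Lipschitz maps may be added to the optimality system, and [4] treats the loss of monotonicity of a single operator. Structured distances have been studied for conic feasibility [11] and for the linear independence constraint qualification [7].

The closest result that preserves convexity concerns matrices. By [12, Lemma 11], if several positive semidefinite matrices almost annihilate a vector, then nearby positive semidefinite matrices annihilate it. Theorem 2 below shows that the analogous statement for Hessians of convex functions with Lipschitz gradients is false. Its proof uses laminates, as in convex integration [8,13]. It also uses the fact that thin sets control derivatives in tangential directions, which is familiar from the differentiability theory of Lipschitz functions [1]. To our knowledge Theorems 1, 2 and 4 and the upper bound in Theorem 3 are new.

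Section 2 fixes the setting, and Sect. 3 gives three examples. The main results are stated in Sect. 4, and smooth data are treated in Sect. 5. All proofs are in Sect. 6.

## 2 Problem statement and assumptions

We write $|\cdot|$ for the Euclidean norm, the operator norm and Lebesgue measure, and $\operatorname{Lip}$ for the Lipschitz constant. Hessians of functions with Lipschitz gradients exist almost everywhere (a.e.).

Let $B\subset\mathbb R^n$ be an open ball. A program $Q=(f,g)$, with $g=(g_1,\dots,g_q)$, is always assumed to fulfil

(A1) $f,g_1,\dots,g_q:B\to\mathbb R$ are convex and have Lipschitz gradients.

For $p=(a,b)\in\mathbb R^n\times\mathbb R^q$, the canonical perturbation $Q(p)$ is the problem of minimizing $f(x)-\langle a,x\rangle$ subject to $g(x)\le b$. An *optimal solution* of $Q(p)$ is a pair $(x,y)\in B\times\mathbb R^q_+$ with
$$\nabla f(x)+\sum_j y_j\nabla g_j(x)=a,\qquad g(x)\le b,\qquad \langle y,g(x)-b\rangle=0 .$$
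The optimal solutions form a convex set.

Program $Q$ is *well-conditioned* if $Q(p)$ has exactly one optimal solution $z(p)$ for all small $p$, and
$$\operatorname{cond}Q=\limsup_{p,p'\to0,\ p\neq p'}\frac{|z(p)-z(p')|}{|p-p'|}<\infty .$$
We denote by $IC$ the set of programs that fulfil (A1), have an optimal solution, and are not well-conditioned. Unlike [17], we do not require members of $IC$ to fulfil Slater's condition or to remain solvable under perturbation. Enlarging $IC$ only strengthens Theorems 1 and 4.

The Kojima function of $Q$ is
$$K(x,y)=\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)-y^-\Big),$$
where $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$ componentwise.

Let $Q$ be well-conditioned, with optimal solution $\bar z=(\bar x,\bar y)$, and put $D=\{y\in\mathbb R^q:|y|\le 1+|\bar y|\}$. If $\bar Q=(\bar f,\bar g)$ has Kojima function $\bar K$, we put $Z=\bar K-K$ and
$$\|\bar Q-Q\|=|Z(\bar z)|+\operatorname{Lip}_{B\times D}Z. \tag{1}$$
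The second term is the pseudo-distance of [17], up to the choice of $D$ and of the norms. We consider
$$\operatorname{dist}(Q,IC)=\inf\{\|\bar Q-Q\|:\bar Q\in IC\},$$
$$\operatorname{dist}_0(Q,IC)=\inf\{\|\bar Q-Q\|:\bar Q\in IC,\ Z(\bar z)=0\}.$$
In the second infimum the solution and the constraint values are held fixed, as in the radius theorems. Clearly $\operatorname{dist}\le\operatorname{dist}_0$.

## 3 Examples

In these examples $n=q=1$ and $B=(-2,2)$.

(1) Let $f(x)=x^4/4-x$ and $g=-1$. Then $\bar x=1$ and $\operatorname{cond}Q=1/3$. The program with objective $x^4/4$ is ill-conditioned, and the two Kojima functions differ by a constant. So the first term in (1) cannot be dropped. In particular, the lower bound of [17, Cor. 1] needs a further hypothesis, such as $Z(\bar z)=0$.

(2) Let $f(x)=\varepsilon x^2/2$ and $g=-1$. Then $\operatorname{cond}Q=1/\varepsilon$ and $\operatorname{dist}_0(Q,IC)=\varepsilon$, as in the Eckart–Young theorem.

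(3) Let $f(x)=x^2/2-\varepsilon x$ and $g(x)=\varepsilon x$, with $0<\varepsilon<1$. The multiplier of $Q(p)$ is $1+a/\varepsilon-b/\varepsilon^2$, so $\operatorname{cond}Q\ge\varepsilon^{-2}$. If $\|\bar Q-Q\|<\varepsilon$, then $\bar f$ is strongly convex and $\bar g'>0$, so $\bar Q\notin IC$ by Lemma 1 below. Thus the reciprocal law already fails for quadratic programs. The real question is whether any weaker law survives.

## 4 Main results

**Theorem 1** *Let $B$ be the unit disk of $\mathbb R^2$. For every $N$ there is a well-conditioned program $Q=(f,g)$ with one constraint, fulfilling (A1), such that*
$$\operatorname{Lip}\nabla f\le1,\quad \operatorname{Lip}\nabla g\le 1,\quad \tfrac34\le|\nabla g|\le\tfrac54,\quad |\bar x|<\tfrac12,\quad \bar y=1,$$
*and*
$$\operatorname{cond}Q\ge N,\qquad \operatorname{dist}(Q,IC)\ge 2^{-27}.$$

So no estimate $\operatorname{dist}(Q,IC)\le\omega(1/\operatorname{cond}Q)$ with $\omega(0+)=0$ holds under (A1), even if $\omega$ may depend on the dimensions and on the above bounds for the data. The reason is the following property of convex functions.

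**Theorem 2** *Let $0<\varepsilon<2^{-15}$. There are convex functions $F_0,G_0$ on the unit disk of $\mathbb R^2$ with 1-Lipschitz gradients, and a point $\bar x$ with $|\bar x|<1/2$ at which both gradients are differentiable, such that:*

(i) $\partial_{22}(F_0+G_0)(\bar x)\le\varepsilon$;

(ii) *whenever $F$ and $G$ are convex on the disk and*
$$\operatorname{Lip}\nabla(F-F_0)\le2^{-24},\qquad \operatorname{Lip}\nabla(G-G_0)\le2^{-24},$$
*the sum $F+G$ is strongly convex with modulus $\varepsilon/32$.*

Subtracting $\varepsilon x_2^2/2$ from $F_0$ destroys the strong convexity of the sum. The theorem says that no perturbation of size $2^{-24}$ can do so while keeping both terms convex.

For affine constraints there is a positive result.

**Theorem 3** *Let $Q$ fulfil (A1) and be well-conditioned. Then $\operatorname{dist}_0(Q,IC)\ge1/\operatorname{cond}Q$. If moreover $g$ is affine and $\max\{\operatorname{Lip}\nabla f,\operatorname{Lip}g\}\le L$, then*
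$$\frac1{\operatorname{cond}Q}\le\operatorname{dist}_0(Q,IC)\le\frac{6\,L^{2/3}}{(\operatorname{cond}Q)^{1/3}}. \tag{2}$$

The lower bound is essentially Robinson's theorem [15], and it is attained in Example 2. The exponent in the upper bound is optimal, even for the smaller distance $\operatorname{dist}$.

**Theorem 4** *For every $s\in(0,1/8]$ there is a well-conditioned program on the unit disk of $\mathbb R^2$, fulfilling (A1), with one affine constraint and $L=1$, such that*
$$\operatorname{cond}Q\ge16s^{-3},\qquad\operatorname{dist}(Q,IC)\ge2^{-10}s .$$
*In particular $\operatorname{dist}(Q,IC)\ge2^{-9}(\operatorname{cond}Q)^{-1/3}$.*

*Remarks* (1) The programs of Theorem 1 fulfil Slater's condition. The matrices in Clarke's generalized Jacobian $\partial K(\bar z)$ consist of a positive definite block bordered by $\nabla g(\bar x)\ne0$, so they are nonsingular. These programs therefore meet the hypotheses of [17, Th. 3].

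(2) The norm (1), like the pseudo-distance of [17], lets $y$ vary over $D$, so it controls the changes of $f$ and of $g$ separately. Theorem 1 depends on this. Suppose one used only the Lipschitz modulus of $Z$ at $\bar z$. Then the constraints could be linearized at no cost, with their curvature moved into the objective, and the problem would reduce to the affine case.

## 5 The case of smooth data

The failure in Theorem 1 requires discontinuous Hessians.

**Theorem 5** *Let $Q$ fulfil (A1) and be well-conditioned, with data of class $C^2$ near $\bar x$. Let $g$, $\nabla f$ and all $\nabla g_j$ be 1-Lipschitz. Then*
$$\operatorname{dist}(Q,IC)\le C(\operatorname{cond}Q)^{-1/3},$$
*where $C$ depends only on $q$, $|\bar y|$ and the diameter of $B$.*

We do not claim that this exponent is optimal for smooth data.

## 6 Auxiliary results and proofs

The first lemma is a quantitative form of the classical criterion for strong regularity; see [9,15].

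**Lemma 1** *Let $Q$ fulfil (A1) and have an optimal solution $(\bar x,\bar y)$. Put $\ell=f+\sum_j\bar y_jg_j$ and $\Lambda=\operatorname{Lip}\nabla\ell$. Let $A_0$ be the Jacobian at $\bar x$ of the active constraints, and let $A$ consist of its rows with $\bar y_j>0$. Put*
$$\nu=\min_{|e|=1}|A_0^Te|,\qquad \mu(t)=\lim_{\rho\downarrow0}\ \operatorname*{ess\,inf}_{|x-\bar x|<\rho}\lambda_{\min}\big(\nabla^2\ell(x)+tA^TA\big),$$
*with $\nu=+\infty$ if no constraint is active.*

(a) *If $\nu>0$ and $\mu=\mu(t)>0$ for some $t>0$, then $Q$ is well-conditioned and*
$$\operatorname{cond}Q\le\frac1\mu+\frac{2\Lambda}{\nu^2}+\Big(\frac t\mu+\frac2{\nu^2}\Big)^{1/2}. \tag{3}$$

(b) *If $\nu=0$, then $Q\in IC$.*

(c) *Let $Q$ be well-conditioned, let $\nabla\ell$ be differentiable at points $x_k\to\bar x$, and let $|v_k|=1$. Then*
$$\operatorname{cond}Q\cdot\liminf_k\big(|\nabla^2\ell(x_k)v_k|+|Av_k|\big)\ge1 .$$

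*Proof* (a) Let $(x,y)$ and $(x',y')$ solve $Q(p)$ and $Q(p')$. Put
$$v=x-x',\quad e=y-y',\quad \zeta=|(v,e)|,\quad \pi=|p-p'|,\quad w=\nabla\ell(x)-\nabla\ell(x').$$
The symbol $o$ refers to $p,p'\to0$ with both solutions tending to $(\bar x,\bar y)$. Constraints inactive at $\bar x$ then have zero multipliers, and constraints with $\bar y_j>0$ remain active. The optimality conditions give
$$w+A_0^Te=a-a'+o(\zeta),\qquad\langle e,g(x)-g(x')-b+b'\rangle\ge0,\qquad|Av|\le\pi+o(\zeta).$$
The first two relations imply $\langle w,v\rangle\le\pi\zeta+o(\zeta^2)$. By convexity, $|w|^2\le\Lambda\langle w,v\rangle$. Hence, up to terms $o(\zeta^2+\pi^2)$,
$$\mu|v|^2\le\pi\zeta+t\pi^2,\qquad |e|^2\le(2\Lambda\pi\zeta+2\pi^2)/\nu^2 .$$
Adding the resulting bounds for $|v|^2$ and $|e|^2$ gives $\zeta\le(C+o(1))\pi$, where $C$ is the right side of (3).

In particular, solutions near $(\bar x,\bar y)$ are isolated. Since solution sets are convex, they are unique.

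It remains to prove existence. As $\nu>0$, Slater's condition holds. So for small $p$ the minimizers of $Q(p)$ over a small closed ball about $\bar x$ exist, and they tend to $\bar x$ as $p\to0$. They are interior to that ball, hence global minimizers. Their multipliers exist and tend to $\bar y$, because $\nu>0$.

(b) Add a small $\epsilon>0$ to the components of $\bar y$ belonging to active constraints. The result is a multiplier at $\bar x$ for $p=(\epsilon A_0^T\mathbf 1,0)$. It remains a multiplier after adding any small element of $\ker A_0^T$.

(c) Let $x_k'=x_k+t_kv_k$, where $t_k\downarrow0$ so fast that
$$\nabla\ell(x_k')-\nabla\ell(x_k)=t_k\big(\nabla^2\ell(x_k)v_k+o(1)\big).$$
Put $a_k=\nabla\ell(x_k)$ and $a_k'=\nabla\ell(x_k')$. If $\bar y_j>0$, put $b_{kj}=g_j(x_k)$ and $b_{kj}'=g_j(x_k')$. Otherwise let both equal $\max\{0,g_j(x_k),g_j(x_k')\}$. Then $p_k,p_k'\to0$, and $(x_k,\bar y)$ and $(x_k',\bar y)$ solve $Q(p_k)$ and $Q(p_k')$. Moreover
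$$|p_k-p_k'|\le t_k\big(|\nabla^2\ell(x_k)v_k|+|Av_k|+o(1)\big).\qquad\square$$

**Lemma 2** *Let $\varphi$ have a Lipschitz gradient on $B$, with $\nabla^2\varphi\ge-\theta I$ a.e. Let $\omega_0(\rho)$ be the least nonnegative number such that $\nabla^2\varphi\ge-\omega_0(\rho)I$ a.e. in $B\cap\{|x-\bar x|<\rho\}$. Suppose that $\omega_0(0+)=0$. Then there is $\psi$, vanishing at $\bar x$ together with its gradient, such that $\varphi+\psi$ is convex, $0\le\nabla^2\psi\le2\theta I$, and $\nabla^2\psi(x)\to0$ as $x\to\bar x$.*

*Proof* The least concave majorant $\omega$ of $\omega_0$ on $(0,\infty)$ is continuous and nondecreasing, with $\omega\le\theta$ and $\omega(0+)=0$. Put
$$\psi(x)=\int_0^{|x-\bar x|}\rho\,\omega(\rho)\,d\rho .$$
At distance $\rho$ from $\bar x$, the eigenvalues of $\nabla^2\psi$ are $\omega(\rho)$ and $\omega(\rho)+\rho\omega'(\rho)$. Both lie in $[\omega(\rho),2\omega(\rho)]$. $\square$

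For a bounded open set $U\subset\mathbb R^2$, let $\mathcal C_0(U)$ be the set of functions on $\mathbb R^2$ with Lipschitz gradient that vanish outside $U$ together with their gradient. The Hessian of such a function vanishes a.e. outside $U$ and has mean zero over $U$. If countably many open sets $U_j\subset U$ are disjoint and the functions $\varphi_j\in\mathcal C_0(U_j)$ have uniformly bounded Hessians, then $\sum_j\varphi_j\in\mathcal C_0(U)$.

The next lemma is a version of the basic lamination step of [8,13].

**Lemma 3** *Let $\mathbf n\in\mathbb R^2\setminus\{0\}$, $\lambda\in(0,1)$ and $\eta>0$.*

(a) *There are open convex subsets $V\subset W$ of the unit disk and $\varphi\in\mathcal C_0(W)$ such that $|V|=\lambda|W|$, the set $V$ contains the open diameter orthogonal to $\mathbf n$, and*
$$|\nabla^2\varphi-(1_V-\lambda)\mathbf n\mathbf n^T|\le\eta\quad\text{a.e. in }W.$$

(b) *Every bounded open set $U$ contains disjoint open sets $U',U''$ with $|U'|=\lambda|U|$ and $|U''|=(1-\lambda)|U|$, for which some $\varphi\in\mathcal C_0(U)$ satisfies*
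$$|\nabla^2\varphi-(1_{U'}-\lambda)\mathbf n\mathbf n^T|\le\eta\quad\text{a.e. in }U.$$

*Proof* We may assume $|\mathbf n|=1$. Use orthonormal coordinates $(\xi,t)$ with $\xi=\langle\mathbf n,x\rangle$. Let $\Phi$ be the even function on $[-1,1]$ with $\Phi''=1_{(-\lambda,\lambda)}-\lambda$ and $\Phi(1)=0$. Then $\Phi'(\pm1)=0$.

For small $c>0$ put $w(t)=c(1-t^2)$ and
$$W=\{|\xi|<w(t)\},\qquad V=\{|\xi|<\lambda w(t)\}.$$
Let $\varphi=w^2\Phi(\xi/w)$ on $W$, and $\varphi=0$ elsewhere. Both $\varphi$ and $\nabla\varphi$ vanish on $\partial W$. With $z=\xi/w$ we have
$$\varphi_{\xi\xi}=\Phi''(z),\qquad\varphi_{\xi t}=w'(\Phi'-z\Phi''),$$
$$\varphi_{tt}=(ww')'(2\Phi-z\Phi')-w'^2z(\Phi'-z\Phi'').$$
The last two derivatives are $O(c)$, which proves (a).

For (b), use Vitali's theorem to cover $U$, up to a null set, by disjoint sets $x_j+\rho_jW\subset U$. Then add the functions $\rho_j^2\varphi((x-x_j)/\rho_j)$. $\square$

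The following lemma produces thin sets whose averages determine tangential derivatives at almost every point outside them.

**Lemma 4** *Let $U\subset\mathbb R^2$ be bounded and open, let $\mathbf n_1,\dots,\mathbf n_k$ be nonzero vectors, and let $\eta>0$. There is a countable family of disjoint open convex subsets of $U$, called needles, each having a type in $\{1,\dots,k\}$, with the following properties. Write $C_i$ for the union of the needles of type $i$, and $R=U\setminus\bigcup_iC_i$.*

(a) *We have $|R|\ge\frac78|U|$. For each $i$ there is $\varphi_i\in\mathcal C_0(U)$ with $|\nabla^2\varphi_i-1_{C_i}\mathbf n_i\mathbf n_i^T|\le\eta$ a.e.*

(b) *Let $F$ have a locally Lipschitz gradient on $U$, and let $u\perp\mathbf n_i$. For almost every $x\in R$ there is a sequence of needles $V_j$ of type $i$ such that*
$$\nabla^2F(x)u=\lim_j\frac1{|V_j|}\int_{V_j}\nabla^2F\,u. \tag{4}$$

*Proof* Put $U_1=U$. At stage $j\ge1$, let $i\in\{1,\dots,k\}$ be congruent to $j$ modulo $k$. Cover $U_j$, up to a null set, by disjoint open disks contained in $U_j$, of radius at most $2^{-j}$.

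In each disk place a rescaled copy of the construction of Lemma 3(a) for $\mathbf n_i$, with parameters satisfying
$$\lambda_j\le2^{-j-3},\qquad \lambda_j|\mathbf n_i|^2+\eta_j\le2^{-j}\eta .$$
The copies of $V$ are the needles of stage $j$, and they have type $i$. Let $\chi_j$ be the sum of the copies of $\varphi$. Let $U_{j+1}$ be the union of the disks, each with the closure of its needle removed.

The Hessian of $\chi_j$ is within $2^{-j}\eta$ of $\mathbf n_i\mathbf n_i^T$ on the needles of stage $j$, and within $2^{-j}\eta$ of zero elsewhere. Also $\nabla\chi_j=O(2^{-j})$. All needles are disjoint, and their total measure is at most $\sum_j\lambda_j|U|\le|U|/8$. So (a) holds with $\varphi_i=\sum_{j\equiv i}\chi_j$.

Almost every $x\in R$ lies in a disk of every stage and is a point of differentiability of $\nabla F$. Let $\rho_j$ be the radius of the disk of stage $j\equiv i$ that contains $x$, and let $V_j$ be its needle. Uniformly on that disk,
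$$\nabla F(x')=\nabla F(x)+\nabla^2F(x)(x'-x)+o(\rho_j).$$
Hence the integral of $(\nabla^2F-\nabla^2F(x))u$ over almost every chord of $V_j$ parallel to $u$ is $o(\rho_j)$, uniformly.

The convex set $V_j$ contains such a chord of length $2\rho_j$. So its area is at least $\rho_j$ times its width in the direction $\mathbf n_i$. Fubini's theorem now gives (4). $\square$

From now on we write
$$u_\sigma=(\sigma,1),\qquad\mathbf n_\alpha=(1,-\alpha),\qquad N_\alpha=\mathbf n_\alpha\mathbf n_\alpha^T,\qquad E=e_2e_2^T .$$
A symmetric $2\times2$ matrix $M$ is determined by the polynomial $M[\sigma]=\langle Mu_\sigma,u_\sigma\rangle$, whose coefficient of $\sigma^2$ is $M_{11}$. In particular $N_\alpha[\sigma]=(\sigma-\alpha)^2$ and $E[\sigma]=1$.

*Proof of Theorem 2* The idea is as follows. We start from two rank-one Hessians whose kernels are very close. Along many needles, we concentrate the curvature of one function on a set where it is too large to be cancelled. By (4), this keeps the curvature from dropping outside the needles. On the rest of each needle the two kernels are at least twice as far apart as before, so the construction ends after finitely many rounds.

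Put $\tau=2^{-9}$ and $\delta=2^{-20}=\tau^2/4$. Define $s_0\in(0,1/4)$ by $\varepsilon=\tau s_0^2/4$, and put $m=\tau s_0^2/16$.

Consider pairs $(M,M')$ of symmetric matrices between $0$ and $7I$. Call such a pair *protected* if, for every bounded open $U$ and every $\eta\in(0,\delta)$, there are $\varphi,\psi\in\mathcal C_0(U)$ for which $H=M+\nabla^2\varphi$ and $H'=M'+\nabla^2\psi$ have these two properties:

(P1) $H$ and $H'$ lie between $-\eta I$ and $(7+\eta)I$ a.e. in $U$.

(P2) If $F,G$ have locally Lipschitz gradients on $U$ and, a.e. in $U$,
$$\nabla^2F\ge0,\quad\nabla^2G\ge0,\quad|\nabla^2F-H|\le\delta-\eta,\quad|\nabla^2G-H'|\le\delta-\eta,$$
then $\nabla^2F+\nabla^2G\ge mI$ a.e. in $U$.

This notion is symmetric in $M$ and $M'$.

*Step 1: two observations.* First, if $M+M'\ge(m+2\delta)I$, the pair is protected with $\varphi=\psi=0$.

Second, protected pairs can be *inserted* into a given construction. Let $\varphi_0,\psi_0\in\mathcal C_0(U)$. Suppose that $(M+\nabla^2\varphi_0,\,M'+\nabla^2\psi_0)$ is within $\eta/2$ of a protected pair on each of countably many disjoint open sets $W_j\subset U$, and within $\eta/2$ of $(M,M')$ on the remaining set $R$. Here closeness is meant a.e. and in each component.

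Add to $\varphi_0,\psi_0$ the functions that the definition supplies for each $W_j$, with $\eta/2$ in place of $\eta$. By the triangle inequality, (P1) holds in $U$, and the conclusion of (P2) holds a.e. in every $W_j$. So it only remains to verify that conclusion on $R$. There we have
$$|\nabla^2F-M|\le\delta,\qquad|\nabla^2G-M'|\le\delta. \tag{5}$$

*Step 2: if $|\alpha|,|\beta|\le2$ and $(\tau N_\alpha,\tau N_\beta)$ is protected, then so is $((1+\tau)N_\alpha,\tau N_\beta)$.*

Apply Lemma 4 with the single vector $\mathbf n_\alpha$ and accuracy $\eta/2$. Take $\varphi_0=-\varphi_1$ and $\psi_0=0$, and insert the pair $(\tau N_\alpha,\tau N_\beta)$ in every needle.

Let $F,G$ be as in (P2), and put $S=\nabla^2F+\nabla^2G$. The mean of $S$ over any needle is at least $mI$. Its $(1,1)$ entry is at most $2\tau+2\delta$, because the Hessians of the inserted functions have mean zero.

These means are bounded. So by (4), for almost every $x\in R$ some sequence of them has a limit $S_\infty$ with $(S(x)-S_\infty)u_\alpha=0$. By symmetry of the matrices, $S(x)-S_\infty=cN_\alpha$ for some $c$. Comparing $(1,1)$ entries and using (5),
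$$c\ge(1+2\tau-2\delta)-(2\tau+2\delta)>0 .$$
Thus $S(x)\ge S_\infty\ge mI$.

*Step 3: the induction.* Call $(\alpha,\beta)$ *admissible* if its spread $s=|\alpha-\beta|$ satisfies
$$s\ge s_0,\qquad\max\{|\alpha|,|\beta|\}\le\min\{2,2s\}.$$
We claim that $(\tau N_\alpha,\tau N_\beta)$ is then protected.

If $s\ge1/4$, the matrix $N_\alpha+N_\beta$ has determinant $s^2\ge1/16$ and trace at most 10. Since $\tau/160\ge m+2\delta$, the first observation applies. So let $s<1/4$. By a finite induction we may assume the claim for all admissible pairs of spread at least $2s$.

Define
$$\Gamma_\alpha=\{\alpha+4sj:\ j\in\mathbb Z,\ j\ne0\}\cap[-2,2],$$
and define $\Gamma_\beta$ likewise. Since $|\alpha|<1/2$ and $4s<1$, the convex hull of $\Gamma_\alpha$ contains $[-1,1]$. Consecutive points of $\Gamma_\alpha$ are at most $8s$ apart.

For $\gamma\in\Gamma_\alpha$, completing the square gives
$$\tau N_\alpha+N_\gamma=(1+\tau)N_{\alpha'}+rE, \tag{6}$$
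where
$$\alpha'=\frac{\tau\alpha+\gamma}{1+\tau},\qquad r=\frac{\tau(\gamma-\alpha)^2}{1+\tau}\in(0,1).$$
The spread of $(\alpha',\beta)$ satisfies
$$s'\ge\frac{4s}{1+\tau}-s\ge2s .$$
Moreover $|\alpha'|\le2$, $|\beta|\le2s\le s'$ and $|\alpha'|\le|\beta|+s'\le2s'$. So $(\alpha',\beta)$ is admissible. By the induction hypothesis and Step 2, the pair
$$((1+\tau)N_{\alpha'},\ \tau N_\beta) \tag{7}$$
is protected. The pair
$$((1+\tau)N_{\alpha'}+E,\ \tau N_\beta) \tag{8}$$
is protected with $\varphi=\psi=0$, because $N_{\alpha'}+E$ has determinant 1 and trace at most 6.

Apply Lemma 4 to the list of vectors $\mathbf n_\gamma$, $\gamma\in\Gamma_\alpha$, followed by $\mathbf n_\gamma$, $\gamma\in\Gamma_\beta$. Use the accuracy $\eta/(4k)$, where $k$ is the length of the list. In each needle $V$ of type $\gamma\in\Gamma_\alpha$, apply Lemma 3(b) with $\mathbf n=e_2$, $\lambda=r$ and accuracy $\eta/4$. This gives open subsets $V',V''$ with $|V'|=r|V|$.

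Let $\varphi_0$ be the sum of all the functions supplied by the two lemmas for the types in $\Gamma_\alpha$. Define $\psi_0$ in the same way from $\Gamma_\beta$, exchanging the roles of $\alpha$ and $\beta$.

By (6), the pair $(\tau N_\alpha+\nabla^2\varphi_0,\ \tau N_\beta+\nabla^2\psi_0)$ is within $\eta/2$ of (8) on $V'$, and within $\eta/2$ of (7) on $V''$. The symmetric statements hold on the other needles. On $R$ it is within $\eta/2$ of $(\tau N_\alpha,\tau N_\beta)$. Insert the protected pairs as in Step 1, adding nothing on the sets $V'$.

Let $F,G$ be as in (P2), and let $V$ be a needle of type $\gamma\in\Gamma_\alpha$. We have $\nabla^2F[\gamma]\ge0$ on $V$. On $V'$ we have $\nabla^2F[\gamma]\ge1-5\delta$, by (8) and $|u_\gamma|^2\le5$. So (4) yields, for almost every $x\in R$ and all $\gamma\in\Gamma_\alpha$,
$$\nabla^2F(x)[\gamma]\ge(1-5\delta)r=\vartheta\tau(\gamma-\alpha)^2,\qquad\vartheta=\frac{1-5\delta}{1+\tau}\ge\frac12 .$$

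Thus the polynomial $P(\sigma)=\nabla^2F(x)[\sigma]-\vartheta\tau(\sigma-\alpha)^2$ is nonnegative on $\Gamma_\alpha$. By (5), its coefficient of $\sigma^2$ is at most
$$\delta+\tau(1-\vartheta)\le\delta+\tau(\tau+5\delta)\le2\tau^2 .$$
Between consecutive points $\gamma_1<\gamma_2$ of $\Gamma_\alpha$ we therefore have
$$P(\sigma)\ge-2\tau^2(\sigma-\gamma_1)(\gamma_2-\sigma)\ge-32\tau^2s^2 .$$
The same argument applies to $G$. Hence, for $|\sigma|\le1$,
$$\begin{aligned}(\nabla^2F+\nabla^2G)(x)[\sigma]&\ge\frac\tau2\big((\sigma-\alpha)^2+(\sigma-\beta)^2\big)-64\tau^2s^2\\&\ge\frac{\tau s^2}4-\frac{\tau s^2}8\ \ge\ m|u_\sigma|^2 .\end{aligned}$$

The remaining directions $v$ have $|v_1|\ge|v_2|$. For them, $|\alpha|<1/2$ and (5) give
$$\langle\nabla^2F(x)v,v\rangle\ge(\tau/8-\delta)|v|^2\ge m|v|^2 .$$
This proves the claim.

*Step 4: conclusion.* Apply Step 3 to $(\alpha,\beta)=(0,s_0)$, with $U$ the unit disk and $\eta=\min\{\delta/4,\tau s_0^2/4\}$. Put
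$$8F_0=\tfrac12\langle(\tau N_0+\eta I)x,x\rangle+\varphi,\qquad 8G_0=\tfrac12\langle(\tau N_{s_0}+\eta I)x,x\rangle+\psi .$$
By (P1), both functions are convex with 1-Lipschitz gradients.

Almost everywhere on $R$ we have $8\,\partial_{22}(F_0+G_0)\le\tau s_0^2+4\eta\le8\varepsilon$. Since $|R|\ge\frac78|U|$, we can choose $\bar x$ with $|\bar x|<1/2$ as required in (i).

If $F,G$ are as in (ii), the Hessians of $8F$ and $8G$ are within $\delta/2+\eta\le\delta-\eta$ of $H$ and $H'$. By (P2), $F+G$ is strongly convex with modulus $m/8=\varepsilon/32$. $\square$

In the next two proofs $B$ is the unit disk, $q=1$ and $\bar y=1$, so $D=[-2,2]$. For $y\ge0$, the first component of $Z(x,y)$ is $\nabla(\bar f-f)(x)+y\nabla(\bar g-g)(x)$. Hence $\|\bar Q-Q\|\le d$ implies
$$|\nabla(\bar f-f)|\le3d,\qquad|\nabla(\bar g-g)|\le d\quad\text{on }B, \tag{9}$$
$$\operatorname{Lip}\nabla\big(\bar f-f+y(\bar g-g)\big)\le d\quad\text{for }0\le y\le2. \tag{10}$$
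Taking $y=0$ and $y=2$ in (10) shows that both $\nabla(\bar f-f)$ and $\nabla(\bar g-g)$ are $d$-Lipschitz.

*Proof of Theorem 1* Take $F_0,G_0,\bar x$ from Theorem 2. Subtract affine functions so that $F_0,G_0$ and their gradients vanish at $\bar x$. Put
$$f=\tfrac18F_0-(x_1-\bar x_1),\qquad g=\tfrac18G_0+(x_1-\bar x_1).$$
Then $(\bar x,1)$ is an optimal solution. On $B$ we have $|\nabla f+e_1|\le1/4$ and $|\nabla g-e_1|\le1/4$.

Let $\bar Q$ fulfil (A1), with $\|\bar Q-Q\|\le2^{-27}$. By (10) and Theorem 2(ii), applied to $8\bar f$ and $8\bar g$, the sum $\bar f+\bar g$ is strongly convex.

By (9), $\partial_1\bar f<0<\partial_1\bar g$ on $B$. So at any optimal solution $(x,y)$ of $\bar Q$ we have $y>0$ and $\nabla\bar g(x)\ne0$. The Lagrangian $\bar f+y\bar g$ is the sum of $\min\{1,y\}(\bar f+\bar g)$ and a convex function, so it is strongly convex. By Lemma 1(a), $\bar Q\notin IC$.

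This shows that $Q$ is well-conditioned and that $\operatorname{dist}(Q,IC)\ge2^{-27}$.

Finally, $M=\nabla^2(f+g)(\bar x)$ lies between $0$ and $I$, so $|Me_2|^2\le M_{22}\le\varepsilon$. Also $\langle\nabla g(\bar x),e_2\rangle=0$. Lemma 1(c), with $x_k=\bar x$ and $v_k=e_2$, gives $\operatorname{cond}Q\ge\varepsilon^{-1/2}$. Since $\varepsilon$ is arbitrarily small, the theorem follows. $\square$

*Proof of Theorem 4* Put $r=s^3$. Apply Lemma 4 to $U=B$ and the vector $\mathbf n_s$. In every needle $V$, apply Lemma 3(b) with $\mathbf n=e_2$ and $\lambda=r$. Use the accuracy $r/8$ in both lemmas.

Add all the resulting functions to $rx_2^2/2+r|x|^2/8$. We obtain a convex function $F_0$, with $\nabla^2F_0\le4I$, whose Hessian is within $r/2$ of
$$rE\ \text{ on }R,\qquad N_s+E\ \text{ on the sets }V',\qquad N_s\ \text{ on the sets }V''. \tag{11}$$
Choose $\bar x\in R$ with $|\bar x|<1/2$ at which $\nabla F_0$ is differentiable and this estimate holds. Subtract an affine function so that $\nabla F_0(\bar x)=0$. Put
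$$f=\tfrac1{32}F_0-x_1,\qquad g=x_1-\bar x_1 .$$
Then $(\bar x,1)$ is an optimal solution, and $|\nabla f+e_1|\le1/4$ on $B$.

Let $\bar Q$ fulfil (A1), with $\|\bar Q-Q\|\le d=2^{-10}s$, and let $(x,y)$ be an optimal solution of $\bar Q$. By (9), $0<y<2$. The matrix field $S=32\nabla^2(\bar f+y\bar g)$ is positive semidefinite. By (10), it is within $32d+r/2\le s/16$ of the matrices (11).

We bound $S[\sigma]$ from below for $|\sigma|\le s/4$.

* On $V'$, both $S[\sigma]$ and $S[s]$ are at least $1/2$.
* On $V''$, we have $|Su_\sigma|\ge3s/4-s/8\ge s/2$ and $|S|\le3$. So $S[\sigma]\ge|Su_\sigma|^2/|S|\ge s^2/12$.
* On $R$, formula (4) gives $S[s]\ge r/2$, while $S_{11}\le s/16$. The triangle inequality for the seminorm defined by $S$ gives
$$\sqrt{S[\sigma]}\ge\sqrt{S[s]}-|\sigma-s|\sqrt{S_{11}}\ge\Big(\frac1{\sqrt2}-\frac5{16}\Big)s^{3/2}\ge\frac{s^{3/2}}3 .$$

A unit vector $v$ that is not parallel to one of these $u_\sigma$ has $|v_1|\ge s/8$. For such $v$, (9) gives $|\langle\nabla\bar g(x),v\rangle|\ge s/16$.

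Thus $\nu>0$ and $\mu(1)>0$ for $\bar Q$, and $\bar Q\notin IC$ by Lemma 1(a). So $Q$ is well-conditioned and $\operatorname{dist}(Q,IC)\ge d$.

Finally $|\nabla^2f(\bar x)e_2|\le r/16$, so Lemma 1(c) gives $\operatorname{cond}Q\ge16/r$. $\square$

*Proof of Theorem 3* Put $\kappa=\operatorname{cond}Q$. A pair $\zeta\in B\times\mathbb R_+^q$ solves $\bar Q(p)$ if and only if it solves $Q(p-Z(\zeta))$.

Suppose that $Z(\bar z)=0$ and $\kappa\operatorname{Lip}Z<1$. For small $p$, the map $\zeta\mapsto z(p-Z(\zeta))$ is a contraction of a small closed ball about $\bar z$. Its fixed point is Lipschitz in $p$. It is an isolated solution of $\bar Q(p)$, hence the only one. This proves the lower bound.

For the upper bound, divide the data by $L$, so that $L=1$. Given a function $h$ with $\nabla h(\bar x)=0$ and a $q\times n$ matrix $\Delta$, put
$$\bar f=f+h-\langle\Delta^T\bar y,x\rangle,\qquad\bar g=g+\Delta(x-\bar x). \tag{12}$$
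Then $Z(\bar z)=0$ and $\|\bar Q-Q\|\le\operatorname{Lip}\nabla h+|\Delta|$.

We can make both $\bar f$ and $\bar g$ constant in this way, so $\operatorname{dist}_0(Q,IC)\le2$. This proves (2) when $\kappa<5$.

Otherwise put $t=(5/\kappa)^{1/3}\le1$. If $\nu>t$ and $\mu(t)>t^3$, then (3) gives
$$\kappa\le t^{-3}+2t^{-2}+\sqrt3\,t^{-1}<5t^{-3},$$
a contradiction. So one of the following two cases occurs.

*Case $\nu\le t$.* Take $h=0$, and let $\Delta$ be a matrix of norm $\nu$ that makes the active gradients linearly dependent. Then $\bar Q\in IC$ by Lemma 1(b).

*Case $\mu=\mu(t)\le t^3$.* Apply Lemma 2, with $\theta=\mu$, to $f+\frac t2|A(x-\bar x)|^2-\frac\mu2|x-\bar x|^2$. Put
$$h=\tfrac t2|A(x-\bar x)|^2-\tfrac\mu2|x-\bar x|^2+\psi .$$
Then $f+h$ is convex, and $\operatorname{Lip}\nabla h\le t+\mu\le2t$.

Choose points $x_k\to\bar x$ at which $\nabla f$ and $\nabla h$ are differentiable, and unit vectors $v_k\to v$, such that
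$$\langle\nabla^2f(x_k)v_k,v_k\rangle+t|Av_k|^2\to\mu .$$
Then $t|Av|^2\le\mu$, so $|Av|\le t$. Choose $\Delta$ so as to replace $A$ by $A(I-vv^T)$; thus $|\Delta|\le t$.

We have $\langle\nabla^2\bar f(x_k)v_k,v_k\rangle\to0$. These Hessians are positive semidefinite and bounded, so $\nabla^2\bar f(x_k)v_k\to0$. Also $A(I-vv^T)v_k\to0$. By Lemma 1(c), $\bar Q\in IC$.

In both cases $\operatorname{dist}_0(Q,IC)\le3t\le6\kappa^{-1/3}$. $\square$

*Proof of Theorem 5* All constants below depend only on $q$, $|\bar y|$ and the diameter of $B$. By (3), there is $C_1$ such that, for $\theta\in(0,1]$, the conditions $\nu>\theta$ and $\mu(1)>\theta^3$ imply $\operatorname{cond}Q<C_1\theta^{-3}$.

Put $\theta=(C_1/\operatorname{cond}Q)^{1/3}$. If $\theta>1$, replace all data by their values at $\bar x$. If $\nu\le\theta$, use (12) and Lemma 1(b) as before.

In the remaining case there is a unit vector $v$ with
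$$\langle\nabla^2\ell(\bar x)v,v\rangle+|Av|^2\le\theta^3 .$$
Let $H$ be the Hessian at $\bar x$ of $f$, or of a constraint $g_j$ with $\bar y_j>\theta$. Then $|Hv|^2\le\langle Hv,v\rangle\le\theta^2$. As in [12], put $\Pi=I-vv^T$, so that $\Pi H\Pi\ge0$ and $|\Pi H\Pi-H|\le2\theta$.

To each of these functions add the quadratic form centred at $\bar x$ with Hessian $\Pi H\Pi-H$, and restore convexity by Lemma 2. To each of these constraints also add $-\langle\nabla g_j(\bar x),v\rangle\langle v,x-\bar x\rangle$.

Let $\tilde y$ be obtained from $\bar y$ by replacing the components not exceeding $\theta$ by zero. Add a linear function of slope $O(\theta)$ to the objective so that $(\bar x,\tilde y)$ is an optimal solution.

The resulting program satisfies $\|\bar Q-Q\|\le C_2\theta$. At $\bar x$, the Hessian of its Lagrangian annihilates $v$, and so do the gradients of the constraints with $\tilde y_j>0$. By Lemma 1(c), $\bar Q\in IC$. $\square$

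## References

1. Alberti, G., Csörnyei, M., Preiss, D.: Differentiability of Lipschitz functions, structure of null sets, and other problems. In: Proceedings of the International Congress of Mathematicians 2010, vol. III, pp. 1379–1394 (2010)
2. Blum, L., Cucker, F., Shub, M., Smale, S.: Complexity and Real Computation. Springer, New York (1998)
3. Demmel, J.W.: On condition numbers and the distance to the nearest ill-posed problem. Numer. Math. **51**, 251–289 (1987)
4. Dontchev, A.L., Eberhard, A., Rockafellar, R.T.: Radius theorems for monotone mappings. Set-Valued Var. Anal. **27**, 605–621 (2019)
5. Dontchev, A.L., Lewis, A.S., Rockafellar, R.T.: The radius of metric regularity. Trans. Am. Math. Soc. **355**, 493–517 (2003)
6. Dontchev, A.L., Rockafellar, R.T.: Regularity and conditioning of solution mappings in variational analysis. Set-Valued Anal. **12**, 79–109 (2004)
7. Hatano, K.: Distances on constraint systems and linear independence constraint qualification radii. arXiv:2610.09991 (2026)
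8. Kirchheim, B.: Rigidity and Geometry of Microstructures. Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig (2003)
9. Klatte, D., Kummer, B.: Nonsmooth Equations in Optimization. Kluwer, Dordrecht (2002)
10. Kojima, M.: Strongly stable stationary solutions in nonlinear programs. In: Robinson, S.M. (ed.) Analysis and Computation of Fixed Points, pp. 93–138. Academic Press, New York (1980)
11. Lewis, A.S.: The structured distance to ill-posedness for conic systems. Math. Oper. Res. **29**, 776–785 (2004)
12. Mehl, C., Mehrmann, V., Wojtylak, M.: Distance problems for dissipative Hamiltonian systems and related matrix polynomials. arXiv:2001.08902 (2020)
13. Müller, S., Šverák, V.: Convex integration for Lipschitz mappings and counterexamples to regularity. Ann. Math. **157**, 715–742 (2003)
14. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
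15. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
16. Zolezzi, T.: Condition number theorems in optimization. SIAM J. Optim. **14**, 507–516 (2003)
17. Zolezzi, T.: A condition number theorem in convex programming. Math. Program. **149**, 195–207 (2015)
18. Zolezzi, T.: A partial condition number theorem in mathematical programming. J. Convex Anal. **27**, 777–790 (2020)
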